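# The attainable stability radius of a multicriteria combinatorial median location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multicriteria median location problem with an arbitrary family of feasible solutions and fixed numbers $n$ of clients and $s\ge2$ of criteria. We ask how stable all Pareto optima can be made by correcting every cost by at most $\delta$. Let $\theta=(n-1)/n$ for $s=2$ and $\theta=n/(n+1)$ for $s\ge3$. We construct problems with at most $K$ solutions in which every correction leaves a Pareto optimum of stability radius $O(\delta(\log K/K)^{\theta})$. We prove that this is the worst case up to logarithmic factors, whatever the number of sites. For costs in $[0,1]$, again up to logarithmic factors, the radius that can be guaranteed is $\delta^{2-1/n}$ for $s=2$ and lies between $\delta^{s-(s-1)/(n+1)}$ and $\delta^{s-(s-1)/n}$ for $s\ge3$.

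**Keywords:** median problem, multicriteria problem, Pareto set, stability radius, regularization, data correction, sum-distinguishing labelling.

## 1. Introduction

Location decisions are usually judged by several criteria, and the costs behind these criteria are known only approximately. A list of optimal decisions is of little use if a tiny error in the data makes some of them non-optimal. This has motivated much work on stability conditions, stability radii and regularization in discrete optimization (see, e.g., [1–3]).

The published stability results for the multicriteria median problem are qualitative. Emelichev, Karelkina and Nikulin [4] characterized its stable Pareto and lexicographic optima (see also [5]). Stability of the whole optimal sets was studied in [6, 7] and, for one client, in [8]. The criterion of [4] implies that an arbitrarily small correction of the costs yields a problem in which every Pareto optimum is stable. It does not say how large a perturbation these optima can withstand.

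Quantitative results are available for linear criteria under random noise. They concern the gap and the stability radius of a scalar optimum [9–11] and the number of Pareto optima [12, 13]. Their bounds deteriorate as the number of variables grows, and they do not limit what a deliberately chosen correction can achieve. We know of no earlier estimate for the best correction of a median problem.

Here we give such estimates for fixed numbers $n$ of clients and $s\ge2$ of criteria. A correction of size $\delta$ can give radius $\delta$ to any one Pareto optimum, or to the whole lexicographic set. For all Pareto optima at once this is in general impossible. In the worst case over all families of at most $K$ solutions, the best radius is $\delta K^{-(n-1)/n}$ for two criteria and $\delta K^{-n/(n+1)}$ for three or more, up to logarithmic factors. The example uses ties that no small perturbation can break, the phenomenon that underlies the criterion of [4]. The matching guarantee remains valid when $K$ is only the size of a coarse cover of the nearly optimal criterion vectors. For bounded costs it therefore depends neither on the number of sites nor on the number of solutions.

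Several ideas come from earlier work. Property 6 is a version, for prescribed pairs, of a random construction of Bollobás and Pikhurko [14] and of Axenovich, Caro and Yuster [15]. The separate treatment of frequently used elements in property 7 also occurs in [15]. Property 4 is in the spirit of representative families [16]. Property 5 combines a shift of the noise, as in [11, 17], with reconstruction of solutions from little information, as in [12, 13]. All four properties are proved in full.

## 2. Basic definitions and notations

Let $N_m=\{1,\dots,m\}$, $N_n$ and $N_s$ be the sets of sites, clients and criteria, where $s\ge2$. Let $A=(a_{ijk})\in\mathbf R^{m\times n\times s}$ be a cost matrix. Let $T$, $|T|\ge2$, be any family of nonempty subsets of $N_m$, called solutions. The vector criterion $f(t,A)$ has the components
$$f_k(t,A)=\sum_{j\in N_n}\min_{i\in t}a_{ijk}\to\min_{t\in T},\qquad k\in N_s .$$

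Vector inequalities are componentwise. A solution $t'$ dominates $t$ if $f(t',A)\le f(t,A)$ and $f(t',A)\ne f(t,A)$. The undominated solutions form the Pareto set $P^s(A)$. The lexicographic minimizers of $f(\cdot,A)$ form the set $L^s(A)$. We write $\|\cdot\|$ for the maximum norm and put $\Omega(\varepsilon)=\{A':\|A'\|<\varepsilon\}$.

**Definition 1.** The *stability radius* of $t\in P^s(A)$ is
$$\rho(t,A)=\sup\{\varepsilon>0:\ \forall A'\in\Omega(\varepsilon)\ \ (t\in P^s(A+A'))\},$$
where $\sup\emptyset=0$. The solution is *stable* if $\rho(t,A)>0$.

By theorem 1 of [4], a solution $t^0\in P^s(A)$ is stable if and only if the following holds whenever $f(t,A)=f(t^0,A)$: for every client and criterion, each cheapest site of $t$ is a cheapest site of $t^0$. In particular, all Pareto optima are stable when the costs are linearly independent over the rationals.

**Definition 2.** A matrix $B$ with $\|B-A\|\le\delta$ is a *$\delta$-correction* of $A$. The *attainable stability radius* is
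$$\rho^*(A,\delta)=\sup_{\|B-A\|\le\delta}\ \min_{t\in P^s(B)}\rho(t,B),\qquad\delta>0.$$

Thus [4] gives $\rho^*(A,\delta)>0$. A correction may change the Pareto set, but it changes each criterion value by at most $n\delta$.

**Definition 3.** Let $T_\delta(A)$ be the set of $t\in T$ for which no $t'\in T$ satisfies $f_k(t',A)<f_k(t,A)-2n\delta$ for all $k$. The *front size* $K(A,\delta)$ is the least integer $K\ge2$ such that $K$ closed axis-parallel cubes of side $\delta$ cover $\{f(t,A):t\in T_\delta(A)\}$.

Clearly $K(A,\delta)\le|T|$. Put
$$\theta=\frac{n-1}{n}\quad\text{if }s=2,\qquad\theta=\frac{n}{n+1}\quad\text{if }s\ge3 .$$
The letter $C$ denotes positive constants that depend only on $n$ and $s$ and may differ from place to place. The symbol $\log$ denotes the binary logarithm, and $d=ns$.

A triple $e=(i,j,k)$ is an *entry* with site $i$ and *position* $(j,k)$. A *block* of criterion $k$ is a set of $n$ entries, one in each position $(j,k)$, $j\in N_n$. A *plan* $x$ is a union of blocks $x_1,\dots,x_s$, one for each criterion, whose sites all lie in a common solution $t$. We then say that $t$ *admits* $x$. A plan has $d$ entries.

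For a matrix $B$, or any other function on entries, $B(u)$ denotes the sum over the block $u$. Put
$$g(x,B)=(B(x_1),\dots,B(x_s)).$$
If $t$ admits $x$, then $f(t,B)\le g(x,B)$. Equality holds for at least one such $x$, called a *best plan* of $t$.

**Definition 4.** A plan $y\ne x$ *beats* $x$ at $B$ if, for every $k$, either $y_k=x_k$ or $B(y_k)<B(x_k)$. A plan $x$ is *firm* at $B$ if no plan $y\neq x$ satisfies $g(y,B)\le g(x,B)$.

## 3. Properties

We begin with three simple facts.

**Property 1.** *Let $x$ be unbeaten at a $\delta$-correction $B$ of $A$, and let $t$ admit $x$. Then $t\in T_\delta(A)$ and $\|g(x,B)-f(t,A)\|\le n\delta$.*

**Proof.** We have $g(x,B)=f(t,B)$, since otherwise replacing one block of $x$ by a cheaper block within $t$ would beat $x$. This gives the inequality. If $t\notin T_\delta(A)$, then at $B$ some $t'$ is strictly better than $t$ in all criteria, and a best plan of $t'$ beats $x$.

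**Property 2.** *Let $U$ be an open convex set of matrices. If at each $B\in U$ every plan is firm or beaten, then $P^s(B)$ is the same for all $B\in U$.*

**Proof.** For a fixed plan, being firm and being beaten are mutually exclusive open conditions on $B$. Since $U$ is connected, the set of firm plans is constant on $U$.

Suppose $t$ admits a firm plan $x$ and $f(t',B)\le f(t,B)$. Then a best plan of $t'$ must equal $x$, so $f(t',B)=g(x,B)\ge f(t,B)$. Hence $t\in P^s(B)$. If $t$ admits no firm plan, then a best plan of $t$ is beaten by some $y$, and any solution admitting $y$ dominates $t$. So $P^s(B)$ consists of the solutions that admit a firm plan.

**Property 3.** *For each $t\in P^s(A)$ there is a $\delta$-correction $B$ with $t\in P^s(B)$ and $\rho(t,B)\ge\delta$. If $t\in L^s(A)$, then $L^s$ is constant on $B+\Omega(\delta)$ and contains $t$.*

**Proof.** Let $x$ be a best plan of $t$ at $A$. To obtain $B$, subtract $\delta$ on $x$ and add $\delta$ elsewhere. For $B'\in B+\Omega(\delta)$ and any plan $z$ with $z_k\ne x_k$,
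$$B'(z_k)-B'(x_k)>A(z_k)-A(x_k).$$
So a plan $z\ne x$ with $g(z,B')\le g(x,B')$ would give a solution dominating $t$ at $A$. Hence $x$ is firm at $B'$ and $t\in P^s(B')$. If $t\in L^s(A)$, apply the inequality to the first $k$ with $z_k\ne x_k$. It shows that $x$ is the only lexicographically minimal plan at $B'$. Thus $L^s(B')$ consists of the solutions admitting $x$.

In the next two properties, $A$, $T$ and $\delta$ are fixed, $K=K(A,\delta)$ and $\beta=\delta/(8(d+1))$. The first property removes the dependence on the number of sites.

**Property 4.** *There are a matrix $A^1$ with $\|A^1-A\|\le\delta/2$ and a nonempty set $W$ of at most $K^C$ entries such that $W$ contains every plan that is unbeaten at some matrix of $A^1+\Omega(\beta)$.*

**Proof.** Round the costs to the nearest multiples of $\delta/2$, obtaining $\bar A$. Let $X$ be the set of plans that are unbeaten at some $\delta$-correction of $A$. It is nonempty, because a lexicographically minimal plan is unbeaten. For $x\in X$, the vector $g(x,\bar A)$ lies in $(\delta/2)\mathbf Z^s$. By property 1 it is within $3n\delta$ of $f(t,A)$ for some $t\in T_\delta(A)$. So it takes at most $CK$ values.

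Put $W_0=\emptyset$. In round $r=1,\dots,d$, group the plans $x\in X$ by the pair
$$\big(g(x,\bar A),\ x\cap W_{r-1}\big).$$
Choose one representative of each group, and add the entries of all representatives to $W_{r-1}$ to form $W_r$. Then $|W_r|+1\le CK(|W_{r-1}|+1)^d$. Hence $W=W_d$ has at most $K^C$ entries.

Let the *level* of an entry be the first $r$ for which it belongs to $W_r$, or $d+1$ if it is outside $W$. Obtain $A^1$ by adding to each cost of $\bar A$ its level multiplied by $2\beta$. Then $\|A^1-A\|\le\delta/2$.

Suppose $x\not\subseteq W$ is unbeaten at $B\in A^1+\Omega(\beta)$. Then $x\in X$. One of the $d$ entries of $x$ has level $d+1$, so some $r\in N_d$ is the level of no entry of $x$. Let $y$ represent the group of $x$ in round $r$. Then $y\subseteq W_r$, so $y\neq x$.

The plans $x$ and $y$ have the same entries in $W_{r-1}$. Hence, in every position where they differ, the entry of $y$ has level $r$ and the entry of $x$ has a larger level. Since $\bar A(y_k)=\bar A(x_k)$ and $\|B-A^1\|<\beta$, we get $B(y_k)<B(x_k)$ whenever $y_k\ne x_k$. So $y$ beats $x$, a contradiction.

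Now put $\eta=\beta/(1+\ln(4|W|))$, so that $\eta\ge\delta/(C\log K)$. A *cell* is a set $\eta(a+(0,1]^s)$ with $a\in\mathbf Z^s$. Let $\mathcal Q$ be the family of cells containing a vector $g(x,B)$, where $B$ is a $\delta$-correction of $A$ and $x$ is unbeaten at $B$. By property 1,
$$|\mathcal Q|\le CK(\delta/\eta)^s\le CK\log^sK. \tag{1}$$

Call a plan $y\subseteq W$ a *leader* of a cell $Q$ at $B$ if, for some $B'\in B+\Omega(\eta)$ and some $\tau\in Q$, it is a lexicographic minimizer of $g(\cdot,B')$ on the set of plans $\{z:g(z,B')\le\tau\}$. The matrix $B'$ may be different for different leaders. Even so, a suitable correction leaves few leaders in every cell.

**Property 5.** *There is a matrix $A^2$ with $\|A^2-A^1\|\le\beta-\eta$ at which every cell of $\mathcal Q$ has at most $C\log^CK$ leaders.*

**Proof.** Let $\xi_e$, $e\in W$, be independent exponential random variables with mean $\eta$, and put $\xi_e=0$ outside $W$. Fix a cell $Q$ with upper corner $\tau^Q$. Let $L_Q$ be its number of leaders at $A^1-\xi$. We first show that
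$$\mathbf E\,L_Q^r\le(Cr^C)^r\qquad\text{for all integers }r\ge1. \tag{2}$$

For $S\subseteq W$, let $E_S$ be the set of $\xi\in[0,\infty)^W$ for which $S$ is a union of $r$ leaders of $Q$ at $A^1-\xi$, not necessarily distinct. This set is semialgebraic, and it is empty unless $|S|\le rd$. Put
$$\tilde E_S=E_S+(2n+1)\eta\mathbf 1_S,$$
where $\mathbf 1_S$ is the indicator of $S$. The shift multiplies the density of $\xi$ by $\exp(-(2n+1)|S|)$. At most $(rd)^{rd}$ sequences of $r$ plans have union $S$. Therefore
$$\mathbf E\,L_Q^r\le(rd)^{rd}\exp((2n+1)rd)\sum_S\Pr(\xi\in\tilde E_S). \tag{3}$$

We bound the number of sets $\tilde E_S$ containing a fixed point $\tilde\xi$. Put $\tilde B=A^1-\tilde\xi$ and $\sigma=2n^2\eta$. Call a plan $z$ *eligible* if $\tilde B(z_k)+\sigma\le\tau^Q_k$ for all $k$. For $Z'\subseteq Z\subseteq W$, fix a lexicographic minimizer $z(Z,Z')$ of $g(\cdot,\tilde B)$ among the eligible plans with $z\cap Z=Z'$, if such plans exist. These choices do not depend on $S$.

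*Claim. If $\tilde\xi\in\tilde E_S$ and $Z\subsetneq S$, then some plan $z(Z,Z')$ contains an entry of $S\setminus Z$.*

Indeed, $S$ is a union of leaders of $Q$ at $B=\tilde B+(2n+1)\eta\mathbf 1_S$. Take one of them, $y$, with $y\not\subseteq Z$, together with its $B'$ and $\tau$. A block inside $S$ has $n$ shifted entries, and any other block has at most $n-1$. Since $\|B'-B\|<\eta$, every block $u$ satisfies
$$\tilde B(u)+\sigma<B'(u)\ \text{ if }u\subseteq S,\qquad \tilde B(u)+\sigma>B'(u)+\eta\ \text{ if }u\not\subseteq S. \tag{4}$$
By the first inequality $y$ is eligible, so $z=z(Z,y\cap Z)$ exists.

Suppose $z$ has no entry in $S\setminus Z$. Then $z\ne y$ and $z\cap S=y\cap Z$. Hence each block $z_k$ either equals $y_k$ or is not contained in $S$. In the latter case, eligibility and (4) give $B'(z_k)<\tau^Q_k-\eta<\tau_k$. So $g(z,B')\le\tau$.

Let $k$ be the first index with $z_k\ne y_k$. The minimality of $y$ gives $B'(y_k)\le B'(z_k)$, and (4) then gives $\tilde B(y_k)<\tilde B(z_k)$. This contradicts the minimality of $z$ and proves the claim.

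By the claim, each $S$ with $\tilde\xi\in\tilde E_S$ can be built from $Z=\emptyset$ by adding one entry at a time, in at most $rd$ steps. At each step there are at most $(rd+1)^d$ choices of $Z'$ and $d$ choices of an entry of $z(Z,Z')$. So no point lies in more than $(1+d(rd+1)^d)^{rd}$ of the sets $\tilde E_S$. This number bounds the sum in (3), and (2) follows.

Take $r=\lceil\log(4|\mathcal Q|)\rceil$. With the constants of (2), Markov's inequality gives $\Pr(L_Q>2Cr^C)\le2^{-r}\le1/(4|\mathcal Q|)$. Also $\Pr(\xi_e>\beta-\eta)=1/(4|W|)$ for $e\in W$. With probability at least $1/2$, none of these events occurs for any $Q\in\mathcal Q$ or $e\in W$. In view of (1), the matrix $A^2=A^1-\xi$ is then as required.

The last two properties concern giving different sums to the two members of each prescribed pair. For $u\in N_q^h$ and $w:N_q\times N_h\to\mathbf R$, write $w(u)=\sum_{j\in N_h}w(u_j,j)$.

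**Property 6** (cf. [14] and [15, lemma 2]). *Let $h\in N_n$ and let $M\ge1$ be an integer. There are $q$ and pairs $(u^l,v^l)$, $l\in N_M$, of distinct elements of $N_q^h$ such that every $w:N_q\times N_h\to[-1,1]$ satisfies*
$$\min_{l\in N_M}|w(u^l)-w(v^l)|<C\left(\frac{\log 2M}{M}\right)^{h/(h+1)}.$$

**Proof.** The left side never exceeds $2h$, so we may assume that $M$ is large. Put
$$q=\big\lfloor(M/(h^2\ln M))^{1/(h+1)}\big\rfloor,\qquad R=\lfloor q^h/(6h)\rfloor\ge1 .$$
Choose the $M$ pairs independently and uniformly among the ordered pairs of distinct elements of $N_q^h$.

Fix an integer function $\varphi:N_q\times N_h\to[-R,R]$. The sum $\varphi(u)$ takes at most $2hR+1\le q^h/2$ values. Hence at least $q^h$ ordered pairs of distinct elements have equal sums. The probability that none of them is chosen is at most $\exp(-M/q^h)$.

There are at most $\exp(h^2q\ln q)$ functions $\varphi$, and $M/q^h>h^2q\ln q$. So the pairs can be chosen in such a way that every $\varphi$ has equal sums on one of them. Given $w$, obtain $\varphi$ by rounding $Rw$ to the nearest integers. On the corresponding pair, $|w(u^l)-w(v^l)|\le h/R\le Cq^{-h}$.

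**Property 7.** *Let $\Pi$ be a set of at most $M$ ordered pairs $(u,v)$, $M\ge2$, each consisting of two distinct blocks of one criterion. There are a positive integer $R$ and an integer function $\varphi$ on the entries such that*
$$\varphi(u)\not\equiv\varphi(v)\pmod R\qquad\text{for all }(u,v)\in\Pi .$$
*One can take*

(i) $R\le CM^{n/(n+1)}$ *in all cases;*

(ii) $R\le C\Delta M^{(n-1)/n}\log^{n-1}M$ *if each block is the first member of at most $\Delta$ pairs, where $\Delta\ge1$.*

**Proof.** The *support* of $(u,v)$ is the symmetric difference of $u$ and $v$. Only the support affects $\varphi(u)-\varphi(v)$. For a positive integer $D$, call an entry *heavy* if it lies in the supports of more than $D$ pairs. There are at most $q=\lceil2nM/D\rceil$ heavy entries. Call a pair *heavy* if all entries of its support are heavy.

It suffices to find $R>D$ and values of $\varphi$ on the heavy entries such that
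$$0<|\varphi(u)-\varphi(v)|<R\qquad\text{for all heavy pairs}. \tag{5}$$
Indeed, the other entries can then be assigned one at a time. Each completes the supports of at most $D$ pairs, and each of these pairs forbids one residue modulo $R$.

Below, $u_j$ denotes the entry of the block $u$ that belongs to client $j$.

(i) Take $D=\lceil M^{n/(n+1)}\rceil$. Give the heavy entries distinct numbers $\iota(e)\in\{0,\dots,q-1\}$, and put $\varphi(e)=\iota(e)q^{j-1}$ for $e=(i,j,k)$. By uniqueness of base-$q$ expansions, (5) holds with $R=\max\{q^n,D+1\}$.

(ii) Take $D=\lceil M^{(n-1)/n}\rceil$, so that $q\le CM^{1/n}$. Let $\iota$ be a uniformly random injection of the heavy entries into $\{0,\dots,2q-1\}$. Put $G=4q$ and, for heavy $e=(i,j,k)$,
$$\psi(e)=\iota(e)G^{j-1}\ \text{ if }j<n,\qquad \psi(e)=-\iota(e)\sum_{l=1}^{n-1}G^{l-1}\ \text{ if }j=n .$$
For a heavy pair let $\omega_j=\iota(u_j)-\iota(v_j)$, understood as $0$ when $u_j=v_j$. Then
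$$\psi(u)-\psi(v)=\sum_{j=1}^{n-1}(\omega_j-\omega_n)G^{j-1},\qquad|\omega_j-\omega_n|<G .$$
This difference is less than $G^{n-1}$ in absolute value. It vanishes exactly when $\omega_1=\dots=\omega_n$, and in that case we say that the pair *survives*. Since $u\ne v$, a surviving pair has $u\cap v=\emptyset$.

Fix a heavy entry $e$ of client $j_0$. Call a heavy pair a *candidate* if $e\in u$ and $u\cap v=\emptyset$. Let $Y_e$ be the number of surviving candidates. We claim that
$$\mathbf E\,Y_e^r\le\big(\Delta(2r+1)^{n-1}\big)^r\qquad\text{for all integers }r\ge1. \tag{6}$$

Fix fewer than $r$ candidates and condition on the values of $\iota$ on their entries. For a further candidate $(u,v)$, let $J$ be the set of clients $j\ne j_0$ for which $u_j$ is not among these entries. At most $\Delta q^{|J|}(2r)^{n-1-|J|}$ candidates have a given set $J$.

Reveal $\iota$ everywhere except on the entries $u_j$, $j\in J$. Survival prescribes these $|J|$ values, and at least $q+|J|$ values are unused. So the conditional probability of survival is at most $q^{-|J|}$. The sum of these probabilities over all candidates is therefore at most
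$$\Delta\sum_J(2r)^{n-1-|J|}=\Delta(2r+1)^{n-1}.$$
Expanding $Y_e^r$ over sequences of $r$ candidates and using this bound $r$ times proves (6).

Take $r=\lceil\log2q\rceil$ and $Y=\lceil2\Delta(2r+1)^{n-1}\rceil$. By (6), $\Pr(Y_e>Y)\le1/(2q)$. So we can fix $\iota$ with $Y_e\le Y$ for every heavy $e$.

A nonempty set $V$ of heavy entries now contains the supports of at most $Y|V|/n$ surviving pairs. Each support has $2n$ entries, so some entry of $V$ lies in at most $2Y$ of them. Remove such entries one at a time, and assign values in the reverse order. This gives a function $\chi$ with values in $\{0,\dots,2Y\}$ such that $\chi(u)\ne\chi(v)$ for all surviving pairs.

Finally, put $\varphi=(2nY+1)\psi+\chi$. Since $|\chi(u)-\chi(v)|\le2nY$ for every heavy pair, (5) holds with $R=\max\{(2nY+1)G^{n-1},D+1\}$.

## 4. Upper and lower bounds

**Theorem 1.** *Let $n\ge1$, $s\ge2$, $\delta>0$, and let $K\ge2$ be an integer. There is a problem with $n$ clients, $s$ criteria and at most $K$ solutions, all of equal cardinality, such that*
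$$\rho^*(A,\delta)\le C\delta\left(\frac{\log K}{K}\right)^{\theta}.$$
*Moreover, after any $\delta$-correction, some Pareto optimum becomes dominated when a single cost is decreased by at most this amount.*

The problem consists of pairs of solutions, and solutions from different pairs are incomparable. Within a pair, all criteria but the first stay tied after every correction. So the first criterion alone has to separate all the pairs.

**Proof.** We describe a more general construction, which will be used again below. Let $h\in N_n$. Let $\lambda^1,\dots,\lambda^M\in\{0,\dots,\Lambda\}^s$ be pairwise incomparable vectors, whose first components are all zero if $h=n$. Take $q$ and the pairs $(u^l,v^l)$ from property 6.

The sites are the *pool sites* $(i,j)\in N_q\times N_h$ and the *label sites* $[l]$, $l\in N_M$. For each $l$, the family $T$ contains the two solutions
$$\{[l]\}\cup\{(u^l_j,j):j\in N_h\},\qquad\{[l]\}\cup\{(v^l_j,j):j\in N_h\}.$$
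Put $H=3n\delta$ and call the positions $(j,1)$, $j\in N_h$, *active*. Define $A$ as follows.

- In an active position $(j,1)$, the pool sites $(i,j)$, $i\in N_q$, cost $0$, and all other sites cost $H$.
- In any other position $(j,k)$, the label site $[l]$ costs $H\lambda^l_k$, and all pool sites cost $H(\Lambda+1)$.

Let $B$ be any $\delta$-correction. Since $H>2\delta$, every solution uses its pool site $(i,j)$ in the active position $(j,1)$, and its label site in all positions that are not active.

If $l\ne l'$, then $\lambda^l_k<\lambda^{l'}_k$ for some $k$, and criterion $k$ has a position that is not active. At $B$, each solution with label $l$ is better in this criterion than each solution with label $l'$, by at least $H-2n\delta>0$. So a solution can be dominated only by the other solution with the same label.

Let $\delta w(i,j)$ be the cost in $B$ of the site $(i,j)$ in position $(j,1)$. Then $|w(i,j)|\le1$. The two solutions with label $l$ agree in criteria $2,\dots,s$ and differ by $\delta|w(u^l)-w(v^l)|$ in the first. By property 6, for some $l$ this difference is less than
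$$\varepsilon=C\delta\left(\frac{\log2M}{M}\right)^{h/(h+1)}. \tag{7}$$

Name these two solutions $t$ and $t'$ so that $f_1(t,B)\le f_1(t',B)$. Then $t\in P^s(B)$. Take a pool site $(i,j)\in t'\setminus t$ and decrease its cost in position $(j,1)$ by $\varepsilon$. The vector of $t$ does not change, and $t'$ now dominates $t$. Hence $\rho^*(A,\delta)\le\varepsilon$.

It remains to choose the parameters.

Case 1. $s\ge3$. Take $h=n$, $M=\lfloor K/2\rfloor$ and $\lambda^l=(0,l-1,M-l,0,\dots,0)$.

Case 2. $s=2$, $n\ge2$. Take $h=n-1$, $M=\lfloor K/2\rfloor$ and $\lambda^l=(l-1,M-l)$.

Case 3. $s=2$, $n=1$. Here $\theta=0$. Take $h=M=1$ and $\lambda^1=(0,0)$.

In each case, with $\Lambda=M-1$, formula (7) gives the stated bound.

Theorem 1 is proved.

**Theorem 2.** *Consider any problem with $n\ge1$ clients and $s\ge2$ criteria. Let $\delta>0$ and $K=K(A,\delta)$. There are a $\delta$-correction $B$ of $A$ and a number*
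$$\varepsilon\ge\frac{\delta}{CK^{\theta}\log^CK}$$
*such that $P^s(B+A')=P^s(B)$ for all $A'\in\Omega(\varepsilon)$. In particular, $\rho^*(A,\delta)\ge\varepsilon$.*

The conclusion is stronger than definition 2 requires: no Pareto optimum is lost, and no new one appears.

**Proof.** Take $A^1$, $W$ and $A^2$ from properties 4 and 5. All leaders below are leaders at $A^2$. Let $L$, $1\le L\le C\log^CK$, bound their number in a cell of $\mathcal Q$. Put $V=A^2+\Omega(\eta)$. Then $V\subseteq A^1+\Omega(\beta)$. So every matrix of $V$ is a $\delta$-correction, and every plan unbeaten at such a matrix lies in $W$.

Call a pair $(x_k,y_k)$ of distinct blocks *critical* if the plan $x$ is unbeaten at some $B'\in V$ and the plan $y$ is a leader of the cell $Q$ containing $g(x,B')$.

In this situation $Q\in\mathcal Q$, and $x$ is itself a leader of $Q$. To see this, decrease all costs of $x$ by the same small amount, obtaining $B''\in V$ with $g(x,B'')\in Q$. Since $x$ is unbeaten at $B'$, every plan $z\ne x$ has a block $z_l\ne x_l$ with $B'(z_l)\ge B'(x_l)$. For this block $B''(z_l)>B''(x_l)$. So $x$ is the only plan with $g(\cdot,B'')\le g(x,B'')$, and it is a leader. By (1), the number of critical pairs is therefore at most
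$$s|\mathcal Q|L^2\le CK\log^CK .$$

We apply property 7 to the critical pairs.

Case 1. $s\ge3$. We use part (i).

Case 2. $s=2$. Fix a block $u$ that occurs in some plan, say for the first criterion. Let $\mu$ be the least value of $A^2(z_2)$ over the plans $z$ with $z_1=u$. If $x_1=u$ and $x$ is unbeaten at $B'\in V$, then $x$ minimizes $B'(z_2)$ over these plans. So $g(x,B')$ is within $n\eta$ of the fixed point $(A^2(u),\mu)$ and lies in one of at most $(2n+2)^2$ cells. The second criterion is treated in the same way. We use part (ii) with $\Delta=(2n+2)^2L$.

In both cases we obtain a function $\varphi$ and a modulus $R\le CK^\theta\log^CK$.

Put $\gamma=\eta/R$. For each entry $e$, move its cost in $A^2$ to a nearest point of $\gamma(\varphi(e)+R\mathbf Z)$. The resulting matrix $B$ satisfies $\|B-A^2\|\le\eta/2$. For every critical pair $(u,v)$, the difference $B(u)-B(v)$ is a nonzero integer multiple of $\gamma$. Put $\varepsilon=\gamma/(2n)$ and $U=B+\Omega(\varepsilon)$. Then $\varepsilon$ has the stated size, $U\subseteq V$, and
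$$B'(u)\ne B'(v)\qquad\text{for all }B'\in U\text{ and all critical pairs }(u,v). \tag{8}$$

Suppose a plan $x$ is neither firm nor beaten at some $B'\in U$. The set
$$F=\{z:g(z,B')\le g(x,B')\}$$
contains a plan other than $x$, so $g(\cdot,B')$ has a lexicographic minimizer $y\ne x$ on $F$. A plan beating $y$ would lie in $F$ and be lexicographically smaller. Hence $y$ is unbeaten, so $y\subseteq W$. Thus $y$ is a leader of the cell containing $g(x,B')$.

Since $y\in F$ does not beat $x$, there is $k$ with $y_k\ne x_k$ and $B'(y_k)=B'(x_k)$. The pair $(x_k,y_k)$ is critical, which contradicts (8).

So every plan is firm or beaten at every matrix of $U$, and property 2 applies.

Theorem 2 is proved.

## 5. Corollaries

Since $K(A,\delta)\le|T|$, the two theorems determine the worst case.

**Corollary 1.** *Fix $n\ge1$ and $s\ge2$. For all $\delta>0$ and all integers $K\ge2$,*
$$\frac{\delta}{CK^\theta\log^CK}\le\inf\rho^*(A,\delta)\le C\delta\left(\frac{\log K}{K}\right)^\theta ,$$
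*where the infimum is over all $m$, $T$ and $A$ with $|T|\le K$. The same holds with the restriction $K(A,\delta)\le K$ in place of $|T|\le K$.*

Theorem 1 perturbs one cost, while theorem 2 allows all costs to vary. So corollary 1 remains true if the stability radius is measured in any $l_p$ norm, $1\le p\le\infty$, with corrections still measured in the maximum norm.

For bounded costs, no restriction on the size of the problem is needed. Let $\rho_{n,s}(\delta)$ be the infimum of $\rho^*(A,\delta)$ over all $m$, all $T$ and all $A\in[0,1]^{m\times n\times s}$.

**Corollary 2.** *For $n\ge1$, $s\ge2$ and $0<\delta\le1/(6n)$,*
$$\frac{\delta^{1+(s-1)\theta}}{C\log^C(1/\delta)}\le\rho_{n,s}(\delta)\le C\delta^{\alpha}\log(1/\delta),$$
*where*
$$\alpha=\max\left\{s-\frac{s-1}{n},\ 1+\frac{(s-2)n}{n+1}\right\}.$$

**Proof.** All criterion vectors lie in $[0,n]^s$. The cubes $\delta(a+[0,1)^s)$, $a\in\mathbf Z^s$, that meet this set form at most $C\delta^{1-s}$ chains in the direction $(1,\dots,1)$. By the definition of $T_\delta(A)$, two cubes of one chain that contain vectors of solutions from $T_\delta(A)$ are at most $2n$ steps apart. So $K(A,\delta)\le C\delta^{1-s}$, and theorem 2 gives the left inequality.

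For the right inequality, use the construction in the proof of theorem 1 with $\Lambda+1=\lfloor1/(3n\delta)\rfloor$. All its costs then lie in $[0,1]$. The nonnegative integer vectors with component sum $\Lambda$ are pairwise incomparable. Their number is of order $\delta^{1-s}$, and the number of those with first component zero is of order $\delta^{2-s}$.

Apply (7) to the second family with $h=n$ and, if $n\ge2$, to the first family with $h=n-1$. This gives the two terms of $\alpha$. For $n=1$ the first term does not exceed the second.

The next two statements are immediate from corollary 2.

**Corollary 3.** *For two criteria and fixed $n$, we have $\rho_{n,2}(\delta)=\delta^{2-1/n+o(1)}$ as $\delta\to0$.*

**Corollary 4.** *Fix $s\ge2$. For every $n$, we have $\rho_{n,s}(\delta)\ge\delta^s$ when $\delta$ is small enough. The exponent $s$ cannot be replaced by a smaller number independent of $n$.*

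**Remark.** Linear criteria behave differently. Let $f_k(t,A)=\sum_{i\in t}a_{ik}$, where $|T|=K$ and $|t|\le p$ for all $t\in T$. Put $R=\lceil K^{2/s}\rceil$ and choose independent uniform residues $\varphi(i,k)$ modulo $R$. Two given solutions have equal residue sums in all criteria with probability $R^{-s}\le K^{-2}$. So some $\varphi$ distinguishes all solutions.

Move each $a_{ik}$ to a nearest point of $(\delta/R)(\varphi(i,k)+R\mathbf Z)$. Each Pareto optimum is then better than each other solution by at least $\delta/R$ in some criterion. Its stability radius is thus at least $\delta/(2p\lceil K^{2/s}\rceil)$. The exponent of $K$ tends to zero as criteria are added. In the median problem it stays equal to $n/(n+1)$, even for solutions of cardinality $n+1$.

## 6. Examples

We illustrate the construction of theorem 1 with one client, where the attainable radius can be computed exactly.

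**Example 1.** Let $m=6$, $n=1$, $s=3$, $\delta=1$ and
$$T=\{\{1,4\},\{2,4\},\{1,5\},\{3,5\},\{2,6\},\{3,6\}\}.$$
With rows for sites and columns for criteria, let
$$A=\begin{pmatrix}0&9&9\\0&9&9\\0&9&9\\3&0&6\\3&3&3\\3&6&0\end{pmatrix}.$$
Each of the vectors $(0,0,6)$, $(0,3,3)$, $(0,6,0)$ is attained twice. All six solutions are Pareto optimal, and by the criterion of [4] none is stable. By property 3, any one of them can be given radius at least $1$.

After any correction, two of the sites $1,2,3$ have first costs that differ by at most $1$. The better solution of the corresponding pair is Pareto optimal. It becomes dominated when these two costs are moved past each other, so its radius is at most $1/2$.

Now correct the first costs of sites $1,2,3$ to $-1,0,1$. The Pareto set becomes $\{\{1,4\},\{1,5\},\{2,6\}\}$, and no perturbation of norm less than $1/2$ changes it. Hence $\rho^*(A,1)=1/2$.

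**Example 2.** Let $n=1$ and $s=3$. In the construction of theorem 1, take $q\ge2$ pool sites and use all $M=q(q-1)/2$ pairs of them. After any $\delta$-correction, two pool sites have first costs within $2\delta/(q-1)$ of each other. As in example 1, some Pareto optimum has radius at most $\delta/(q-1)$. Equally spaced first costs in $[-\delta,\delta]$ attain this value. Therefore
$$\rho^*(A,\delta)=\frac{\delta}{q-1},\qquad|T|=q(q-1).$$
So for one client and three criteria, the logarithm in theorem 1 can be omitted.

## 7. Conclusions

The stability criterion of [4] shows that the median problem can always be made stable by a small correction of the data. For fixed numbers of clients and criteria, we have determined up to logarithmic factors the radius that such a correction can guarantee, in terms of the number of solutions or of the front size. The exponent is $(n-1)/n$ for two criteria and $n/(n+1)$ for every larger number of criteria. Up to the same factors, keeping the whole Pareto set unchanged costs no more in the worst case than keeping its members optimal.

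Three questions are not settled here. For costs in $[0,1]$ and $s\ge3$, corollary 2 locates the exponent of $\delta$ only within an interval of length at most $(s-1)/(n(n+1))$. Theorem 1 uses a specially chosen family $T$, so theorem 2 may not be sharp when $T$ consists of all $p$-element sets of sites. Finally, theorem 2 is an existence statement, and the complexity of finding such a correction remains to be studied.
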